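\documentclass[10pt,fleqn]{article}
\usepackage[a4paper,textwidth=170mm,textheight=230mm,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\V}{\bm V}
\newcommand{\W}{\bm W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\Large Convergence of a volume-controlled level-set method to the global optimum}
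\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The level-set method moves existing boundaries and creates no new ones. It is therefore regarded as a local method and is usually started from a design with many holes. We prove that, for convex objectives, such a start makes it a global method, provided that the velocity is obtained by $H^1$ extension-regularization with a small regularization length $\ell$. We work with the volume-controlled velocity of Gong, Zhang and Zhu. For every measurable initial design, the resulting flow exists for all time, is unique, and conserves the volume exactly. It acts by homeomorphisms, so holes may shrink but never close. If the initial design is perforated at the scale $\ell$, the objective at time $t$ exceeds the global infimum by at most $C/t$ plus a term that vanishes with $\ell$. If the optimal shape has a nondegenerate boundary and $\ell$ is below a threshold, the designs converge to this shape in measure, whatever its topology, and the objective error is $O(t^{-2})$. No hole insertion or perimeter penalty is used. An example shows that the unregularized flow can fail however fine the perforation is. The results cover compliance minimization and the maximization of a simple fundamental eigenfrequency with a density filter, as well as source and potential design without a filter.
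\end{abstract}

\section{Introduction}

Topology optimization seeks the best distribution of a limited amount of material in a design domain, with a performance that is measured through a partial differential equation. Neither the boundary nor the connectivity of the best design is known in advance. A method for this problem must therefore find the right topology as well as the right shape; see \cite{ADJ} for a survey.

The level-set method \cite{OS,AJT,WWG} transports an implicitly represented boundary with a velocity computed from the shape derivative. Since transport creates no holes, the result depends on the initial design. One remedy is to bring in the topological derivative \cite{AGJT,BHR,AA}. The simpler and more common one is to start from a regular array of holes and let the method remove those it does not need \cite{AJT,Jezek}. To our knowledge, no theorem says that this practice leads to a global optimum, even when the relaxed problem is convex. There is also a clear obstacle: a hole that is useless early in the computation may be needed later, after it has closed.

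The velocity is commonly defined by an $H^1$ extension-regularization problem \cite{Burger,deG,ADJ}, and constraints can be imposed by projection in the same inner product \cite{FAD}. Gong, Zhang and Zhu \cite{GZZ} build the volume constraint into this problem as a scalar compatibility condition. They show that the velocity is a descent direction and, assuming that it is Lipschitz continuous, that the volume drifts by $O(T^2)$ during one transport interval of length $T$. Their analysis concerns a single update. It leaves open whether the iteration approximates a well-defined flow, and which design this flow finds.

Related convergence results concern finite times, stationary shapes or local minimizers. Finite element approximations of $H^1$ shape gradient flows on bounded time intervals are studied in \cite{GMZ}. Deckelnick, Herbert and Hinze \cite{DHH} obtain subsequential convergence of $W^{1,\infty}$ steepest descent to a stationary shape in two dimensions, under additional hypotheses. The thresholding scheme converges to a local minimizer for large volume fractions \cite{CMP}, and converges when started near a local minimizer \cite{FM}. For densities, mirror descent is analyzed as the SiMPL method in \cite{KKLS}, and Schulz \cite{Schulz} identifies its sharp limit with the method of \cite{AA}. Thresholding and mirror descent use the sensitivity at every point of the design domain. The flow studied here uses it only on the current boundary.

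We show that the $H^1$ regularization removes the obstacle described above. The regularized velocity is log-Lipschitz and has bounded divergence, so an unwanted hole shrinks at most exponentially in volume. If the sensitivity later changes sign, the hole approximately retraces its history. The local volume fraction thus records the time integral of the sensitivity, which is the defining property of mirror descent. Global optimality follows from this observation and convexity.

Several of our tools come from other fields. The formula for the divergence of the velocity is an instance of the effective viscous flux identity \cite{Lions}, which is used to follow density oscillations in \cite{Serre}. The stability estimate adapts the Lagrangian proof of Yudovich's theorem \cite{MP}, and the integration in time is the continuous-time regret argument for mirror descent \cite{KM}. The link between $H^1$ metrics on diffeomorphisms and the Fisher--Rao metric appears in \cite{KLMP}. Our main theorem is closest in spirit to the results of Chizat and Bach \cite{CB} and Chizat \cite{Chizat} on gradient descent with many weighted particles. There the weights are separate optimization variables, whereas here the only unknown is one transported set.

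The paper makes the following contributions.
\begin{itemize}
\item The volume-controlled flow is globally well posed for every measurable design and every regularization length $\ell\in(0,1]$. It conserves volume and topology and is the limit of the frozen-velocity iteration (Theorem~\ref{thm:flow}).
\item For convex objectives and any design perforated at the scale $\ell$, the flow comes within $C/t+o(1)$ of the global infimum as $\ell\to0$ (Theorem~\ref{thm:main}). For much finer perforations it converges to a logistic density flow, and the final error is $O(\ell^{1/3})$ (Theorem~\ref{thm:hom}).
\item If the optimal boundary is nondegenerate, finitely many holes suffice for convergence to the exact global optimum (Theorem~\ref{thm:exact}). Without regularization, the error can stay bounded below however many holes are used (Example~\ref{ex:HJ}).
\end{itemize}
Section~\ref{sec:flow} states the model problems and constructs the flow. Section~\ref{sec:global} proves global convergence. Section~\ref{sec:ex} contains two analytical examples, and Section~\ref{sec:concl} concludes. The assumptions are verified for the model problems in the Appendix.

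\section{Volume-controlled level-set flow for topology optimization}\label{sec:flow}

Let $D\subset\R^d$, $d=2,3$, be an open rectangular box, and let $0<V_0<|D|$. A design is a measurable set $\Omega\subset D$, such as the negative set of a level-set function. We identify it with its characteristic function $\chi$. The objective $J$ is defined on the first of the sets
\[
\cU:=\{\theta\in L^\infty(D):0\le\theta\le1\},\qquad \cA:=\Big\{\theta\in\cU:\int_D\theta\dd x=V_0\Big\},
\]
both of which are compact and metrizable in the weak-$*$ topology. The problem is to reach
\begin{equation}\label{eq:problem}
J_*:=\inf\{J(\Omega):\Omega\subset D,\ |\Omega|=V_0\}.
\end{equation}

Functions on $D$ are extended to $\R^d$ by repeated even reflection in the faces. For vector fields, the normal component is reflected oddly and the others evenly. We call these periodic extensions \emph{symmetric}. Convolutions and $C^1$ norms are taken on $\R^d$. Convolution with a radial kernel preserves symmetry and is self-adjoint in $L^2(D)$. Let $K$ be the fundamental solution of $1-\Delta$, and let $w(z)=c_de^{-|z|}$ with $\int w=1$. Put $K_\ell=\ell^{-d}K(\cdot/\ell)$ and $w_\ell=\ell^{-d}w(\cdot/\ell)$.

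The log-Lipschitz modulus $\omega(r):=r(1+\log^+(1/r))$ is nondecreasing, and $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. Comparison with $y'=C\omega(y)$ gives Osgood's lemma: for bounded $\delta\ge0$ on $[0,T]$ and $\varepsilon\ge0$,
\begin{equation}\label{eq:osgood}
\delta(t)\le\varepsilon+C\int_0^t\omega(\delta(s))\dd s\ \text{ for all }t\quad\Longrightarrow\quad\delta\le e\,\varepsilon^{\exp(-CT)},
\end{equation}
provided that the last quantity is at most $1$.

The following smoothness assumption is in force throughout.
\begin{itemize}[leftmargin=3em]
\item[(A1)] There are symmetric functions $g[\theta]\in C^1(\R^d)$ and a constant $L$ such that, for $\theta,\theta'\in\cU$,
\begin{gather*}
J(\theta')-J(\theta)=\int_0^1\!\!\int_Dg[\theta+s(\theta'-\theta)]\,(\theta'-\theta)\dd x\dd s,\qquad \|g[\theta]\|_{C^1}\le L,\\
|\nabla g[\theta](x)-\nabla g[\theta](y)|\le L\,\omega(|x-y|),\qquad \|g[\theta]-g[\theta']\|_{C^1}\le L\|K*(\theta-\theta')\|_{C^1}.
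\end{gather*}
\end{itemize}
The map $\theta\mapsto K*\theta$ is continuous from the weak-$*$ topology of $\cU$ to $C^1$, by Lemma~\ref{lem:kernel}(i) and the Arzel\`a--Ascoli theorem. Hence $g$ and $J$ are weak-$*$ continuous. Characteristic functions are dense in $\cA$, so $J_*=\min_{\cA}J$. Fix a minimizer $\theta_*\in\cA$. It also minimizes $\theta\mapsto\int_Dg[\theta_*]\theta\dd x$ on $\cA$. Thus there is $p_*\in\R$ such that, with $G_*:=g[\theta_*]-p_*$,
\begin{equation}\label{eq:KKT}
\theta_*=1\ \text{ on }\{G_*<0\},\qquad\theta_*=0\ \text{ on }\{G_*>0\}.
\end{equation}
Two further assumptions are used only where stated.
\begin{itemize}[leftmargin=3em]
\item[(A2)] There is $\Lambda\ge1$ such that $J(\theta)-J_*\le\Lambda\int_Dg[\theta](\theta-\theta_*)\dd x$ for all $\theta\in\cA$.
\item[(A3)] $\nabla G_*\neq0$ wherever $G_*=0$.
\end{itemize}
Convexity implies (A2) with $\Lambda=1$. Under (A3), $\theta_*$ is the characteristic function of $\Omega_*:=D\cap\{G_*<0\}$.

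Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $D$, $V_0$, $L$, $\Lambda$ and the parameter $\kappa$ of Definition~\ref{def:perf}. Constants $C_\ell$ may also depend on $\ell$.

\subsection{Model problems}

The first three problems are those of \cite{GZZ}, with the coefficients evaluated at a filtered density $\rho=k_f*\theta$ as in \cite{Bourdin}. Here $k_f\in C_c^\infty(\R^d)$ is a fixed nonnegative radial kernel of integral one.
\begin{itemize}[leftmargin=3em]
\item[(P1)] \emph{Compliance.} $J$ is the compliance of the linearly elastic body $D$ with Hooke tensor $(\eta_1+(1-\eta_1)\rho)A$, where $0<\eta_1<1$. The body is clamped on a part of $\partial D$ and carries given loads.
\item[(P2)] \emph{Eigenfrequency.} $J=-\lambda_1$, where $\lambda_1$ is the first eigenvalue of the same body. The mass density is $\eta_2+(1-\eta_2)\rho$, $0<\eta_2<1$, except on a block where it is a given positive constant. We assume that $\lambda_1$ is simple for all $\theta\in\cU$.
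\item[(P3)] \emph{Stokes flow} \cite{BP}. $J$ is the minimum of $\int_D(\frac12\alpha(\rho)|\bm u|^2+\frac\nu2|\nabla\bm u|^2-\bm f\cdot\bm u)\dd x$ over divergence-free fields with prescribed inflow and wall data, where $\alpha\in C^2([0,1])$ is positive.
\end{itemize}
The last two problems have no filter. In both, the state satisfies $\partial_nu=0$ on $\partial D$.
\begin{itemize}[leftmargin=3em]
\item[(P4)] \emph{Source design.} $-\Delta u+u=\theta$ and $J=\frac12\int_D(u-u_d)^2\dd x$, with $u_d\in L^\infty(D)$.
\item[(P5)] \emph{Potential design.} $-\Delta u+(1+\beta\theta)u=f$ and $J=\int_Dfu\dd x$, with $f\in L^\infty(D)$ and $\beta>0$.
\end{itemize}

\begin{lemma}\label{lem:models}
Problems (P1)--(P5) satisfy (A1). Problems (P1), (P2), (P4) and (P5) satisfy (A2), and so does (P3) if $1/\alpha$ is concave.
\end{lemma}

The proof is given in the Appendix.

\subsection{The volume-controlled velocity}

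For $0<\ell\le1$, let
\[
\bm H:=\{\W\in H^1(D)^d:\W\cdot\bm n=0\text{ on }\partial D\},\qquad a_\ell(\V,\W):=\int_D\big(\nabla\V:\nabla\W+\ell^{-2}\V\cdot\W\big)\dd x.
\]
The elements of $\bm H$ are exactly the symmetric fields in $H^1_{\rm loc}$. The shape derivative of $J$ at $\Omega$ in the direction $\W$ is $\int_\Omega\dv(g[\chi]\W)\dd x$. The velocity problem of \cite{GZZ} at a density $\theta$ therefore reads: find $(\V,p)\in\bm H\times\R$ such that
\begin{equation}\label{eq:saddle}
a_\ell(\V,\W)-p\int_D\theta\dv\W\dd x=-\int_D\theta\dv(g[\theta]\W)\dd x\quad\forall\,\W\in\bm H,\qquad\int_D\theta\dv\V\dd x=0.
\end{equation}
In \cite{GZZ}, $\ell=1$ and this space $\bm H$ is the one used for the eigenfrequency problem. A small value of $\ell$ is the usual choice elsewhere \cite[Sec.~5.2]{ADJ}.

\begin{lemma}[Convolution estimates]\label{lem:kernel}
Let $k$ be one of $K$, $\partial_iK$, $w$, and let $f:\R^d\to[-1,1]$ be measurable.
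\begin{enumerate}[label=(\roman*)]
\item The function $k*f$ is bounded by $C$ and has modulus of continuity $C\omega$.
\item Let $\varrho\equiv1$, or let $\varrho(x)=R+|x|$ with $R\ge1$. Let $\chi_0,\chi,\chi'$ be characteristic functions on $\R^d$. Suppose that $\chi\dd x$ is the image of $\chi_0e^\lambda\dd x$ under a map $X$, that $\chi'\dd x$ is the image of $\chi_0e^\mu\dd x$ under a map $Y$, and that
\[
\varrho\le2\varrho\circ X,\qquad\varrho\le2\varrho\circ Y,\qquad|X-Y|+|\lambda-\mu|\le\delta\varrho.
\]
If $f$ has modulus $\omega$, then $|k*(f(\chi-\chi'))|\le C\omega(\delta)\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each kernel satisfies $|k(z)|+|z||\nabla k(z)|\le C|z|^{1-d}e^{-|z|/2}$. Let $0<|a|\le|b|$. Using the size bound when $|a-b|\ge|a|/2$, and the gradient bound otherwise, we get
\begin{equation}\label{eq:kdiff}
|k(a)-k(b)|\le C|a|^{1-d}e^{-|a|/4}\min\{1,|a-b|/|a|\}.
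\end{equation}
In polar coordinates,
\begin{equation}\label{eq:kint}
\int_{\R^d}|a|^{1-d}e^{-|a|/4}(1+|a|)\min\{1,r/|a|\}\dd a\le C\omega(r).
\end{equation}
This proves (i). For (ii), write
\[
k*(f(\chi-\chi'))(y)=\int\big[k(y-X)f(X)e^\lambda-k(y-Y)f(Y)e^\mu\big]\chi_0\dd x.
\]
Since $\varrho(x)\le2\varrho(X(x))\le2\varrho(y)(1+|y-X(x)|)$ and $\chi\le1$, we have $\int|k(y-X)|\varrho\chi_0e^\lambda\dd x\le C\varrho(y)$. The same holds for $Y$ and $\mu$. Let $\dd\nu=\chi_0e^{\min\{\lambda,\mu\}}\dd x$. As $0\le e^\lambda-e^{\min\{\lambda,\mu\}}\le\delta\varrho e^\lambda$, and likewise for $\mu$, replacing both measures by $\nu$ costs at most $C\delta\varrho(y)$. Replacing $f(Y)$ by $f(X)$ costs at most $C\omega(\delta)\varrho(y)$.

It remains to bound $\int|k(y-X)-k(y-Y)|\dd\nu$. On the set where $|y-X|\le|y-Y|$, apply \eqref{eq:kdiff} with $a=y-X$ and $|a-b|\le2\delta\varrho(y)(1+|a|)$. The image of $\nu$ under $X$ is dominated by Lebesgue measure, so \eqref{eq:kint} gives the bound $C\omega(\delta\varrho(y))\le C\omega(\delta)\varrho(y)$. On the complementary set, exchange $X$ and $Y$.
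\end{proof}

For $\|G\|_{C^1}<\infty$ and $0\le\theta\le1$ on $\R^d$, define
\[
\V[G,\theta]:=\ell^2\nabla K_\ell*(G\theta)-\ell^2K_\ell*(\theta\nabla G),\qquad F[G,\theta]:=K_\ell*(G\theta)-\ell^2\sum_i\partial_iK_\ell*(\theta\,\partial_iG).
\]
By Lemma~\ref{lem:kernel}(i) and scaling,
\begin{equation}\label{eq:Vbound}
\ell^{-1}|\V[G,\theta]|+|F[G,\theta]|\le C\|G\|_{C^1},
\end{equation}
and both $\V$ and $F$ have modulus $C_\ell\|G\|_{C^1}\,\omega$. Since $K_\ell$ inverts $1-\ell^2\Delta$,
\begin{equation}\label{eq:flux}
(\ell^{-2}-\Delta)\V[G,\theta]=\nabla(G\theta)-\theta\nabla G,\qquad\dv\V[G,\theta]=F[G,\theta]-G\theta.
\end{equation}
For symmetric $G$ and $\theta$, the first identity says that $\V[G,\theta]\in\bm H$ and $a_\ell(\V[G,\theta],\W)=-\int_D\theta\dv(G\W)\dd x$ for all $\W\in\bm H$. For symmetric $G,h\in C^1$, set
\begin{align}
Q_\theta(G,h)&:=a_\ell(\V[G,\theta],\V[h,\theta])+\int_D\theta(1-\theta)Gh\dd x\label{eq:Q1}\\
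&\phantom{:}=\int_D\theta\big(h\,(G-F[G,\theta])-\nabla h\cdot\V[G,\theta]\big)\dd x.\label{eq:Q2}
\end{align}
The second line follows by testing the equation for $\V[h,\theta]$ with $\V[G,\theta]$ and using \eqref{eq:flux}. Finally, put
\[
p(\theta):=\frac{Q_\theta(1,g[\theta])}{Q_\theta(1,1)},\qquad G[\theta]:=g[\theta]-p(\theta),\qquad\cD(\theta):=Q_\theta(G[\theta],G[\theta]),
\]
so that $Q_\theta(G[\theta],1)=0$.

\begin{lemma}[The multiplier]\label{lem:mult}
Let $\theta\in\cU$ have its mean $\bar\theta$ in a fixed compact subset of $(0,1)$. Then $|p(\theta)|$ is bounded uniformly in $\theta$ and $\ell$. The quantities $G[\theta]\in C^1$, $\V[G[\theta],\theta]\in C^0$, $F[G[\theta],\theta]\in C^0$ and $\cD(\theta)$ are weak-$*$ continuous in $\theta$. If $\theta$ is a characteristic function, then $(\V[G[\theta],\theta],p(\theta))$ is the unique solution of \eqref{eq:saddle}.
\end{lemma}

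\begin{proof}
By \eqref{eq:Q2}, $P:=Q_\theta(1,1)=\int_D\theta(1-K_\ell*\theta)\dd x$. Let $\mu_1$ be the first positive Neumann eigenvalue of $D$. An eigenfunction expansion and $\theta^2\le\theta$ give
\[
P\ge\bar\theta(1-\bar\theta)|D|\,\frac{\ell^2\mu_1}{1+\ell^2\mu_1}\ge c\ell^2.
\]
By \eqref{eq:Q1}, $\|\V[1,\theta]\|_{L^2(D)}\le\ell\sqrt P$. Hence \eqref{eq:Q2} yields $|Q_\theta(1,g[\theta])|\le LP+C\ell\sqrt P\le CP$, which bounds $p$.

If $\theta_n\to\theta$ weak-$*$ and $G_n\to G$ in $C^1$, then $\V[G_n,\theta_n]$ and $F[G_n,\theta_n]$ converge pointwise. By equicontinuity they converge uniformly, and the continuity statements follow from \eqref{eq:Q2}. Finally, the first equation of \eqref{eq:saddle} means $\V=\V[g[\theta]-p,\theta]$. When $\theta(1-\theta)=0$, the second one becomes $Q_\theta(1,g[\theta]-p)=0$.
\end{proof}

\subsection{Transport and stability}

We use a standard fact. A bounded velocity $\V_t$ with modulus $C\omega$ and bounded divergence generates a unique flow $X_t$ of homeomorphisms. On $[0,T]$, the maps $X_t$ and $X_t^{-1}$ have moduli of continuity in $(t,x)$ that depend only on these bounds and $T$, and
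\begin{equation}\label{eq:liouville}
\int f\dd x=\int f(X_t)\exp\Big(\int_0^t(\dv\V_s)(X_s)\dd s\Big)\dd x\qquad\text{for }f\in L^1(\R^d).
\end{equation}
The first assertions follow from \eqref{eq:osgood}. For \eqref{eq:liouville}, mollify $\V$. The smooth flows converge uniformly and their Jacobians stay between two positive constants, which allows passage to the limit in Liouville's formula. If $\V$ is symmetric, then $X_t$ maps $\overline D$ onto itself.

\begin{definition}
Let $t\mapsto G_t$ be continuous in the $C^1$ norm. A family of characteristic functions $\chi_t$, continuous in $L^1_{\rm loc}(\R^d)$, is \emph{driven by $G_t$} if $\chi_t=\chi_0\circ X_t^{-1}$, where $X_t$ is the flow of $\V_t=\V[G_t,\chi_t]$. A symmetric family driven by $G_t=G[\chi_t]$ is called the \emph{volume-controlled flow}. We write $\Omega_t=X_t(\Omega_0)$ for its designs.
\end{definition}

If $\Omega_0=\{\phi_0<0\}$, then $\Omega_t=\{\phi_t<0\}$, where $\phi_t=\phi_0\circ X_t^{-1}$ solves $\partial_t\phi+\V\cdot\nabla\phi=0$. For a driven family, let $F_t=F[G_t,\chi_t]$ and
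\[
\lambda_t:=\int_0^t(F_s-G_s)(X_s)\dd s,\qquad\Gamma_t:=\int_0^tG_s(X_s)\dd s.
\]
By \eqref{eq:flux} and \eqref{eq:liouville},
\begin{equation}\label{eq:push}
\int f\chi_t\dd x=\int f(X_t)\chi_0e^{\lambda_t}\dd x,\qquad\int f(1-\chi_t)\dd x=\int f(X_t)(1-\chi_0)e^{\lambda_t+\Gamma_t}\dd x.
\end{equation}
In the symmetric case, differentiating the first formula and using \eqref{eq:Q2} gives
\begin{equation}\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}\int_Dh\chi_t\dd x=\int_D\chi_t\dv(h\V_t)\dd x=-Q_{\chi_t}(G_t,h)\qquad\text{for symmetric }h\in C^1.
\end{equation}

\begin{lemma}[Stability]\label{lem:stab}
Let $\ell=1$. Let $\chi_t$ and $\chi'_t$ start from the same set in $\R^d$ and be driven on $[0,T]$ by $G_t$ and $G'_t$. Denote their flows by $X_t,X'_t$ and their exponents by $\lambda_t,\lambda'_t$. Suppose that $\|G_t\|_{C^1},\|G'_t\|_{C^1}\le B$ and that $\nabla G'_t$ has modulus $B\omega$. Let $\varrho\equiv1$, or let $\varrho(x)=R+|x|$, where $R\ge1$ is at least twice the largest displacement under either flow. Set
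\[
\delta(t):=\sup_{\R^d}\frac{|X_t-X'_t|+|\lambda_t-\lambda'_t|}{\varrho},\qquad\eta(t):=\sup_{\R^d}\frac{|G_t-G'_t|+|\nabla G_t-\nabla G'_t|}{\varrho}.
\]
Then $\delta(t)\le C\int_0^t(\omega(\delta)+\eta)\dd s$, where $C$ depends only on $d$ and $B$.
\end{lemma}

\begin{proof}
Both $\varrho\circ X_t$ and $\varrho\circ X'_t$ lie between $\varrho/2$ and $2\varrho$. Omitting $t$, we have
\[
\partial_t(X-X')=\big(\V[G,\chi](X)-\V[G,\chi](X')\big)+\V[G-G',\chi](X')+\V[G',\chi-\chi'](X').
\]
The first term is at most $C\omega(\delta\varrho)\le C\omega(\delta)\varrho$. The second is at most $C\eta\varrho$, since the kernels have finite first moments. The third is at most $C\omega(\delta)\varrho$, by \eqref{eq:push} and Lemma~\ref{lem:kernel}(ii). The same splitting applies to $F$, and $|G(X)-G'(X')|\le C(\delta+\eta)\varrho$. This bounds $\partial_t(\lambda-\lambda')$ in the same way. Integrating in time completes the proof.
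\end{proof}

\subsection{Well-posedness and the optimization algorithm}

Without spatial discretization, the iteration of \cite{GZZ} takes the following form.

\begin{algo}\label{alg}
Fix $\tau>0$ and $\gamma\ge0$, and set $\Omega^0=\Omega_0$. For $n=0,1,\dots$:
\begin{enumerate}[label=(\arabic*),nosep]
\item Choose $\theta^n\in\cU$ that equals $\chi_{\Omega^n}$ at all points at distance at least $\gamma$ from $\partial\Omega^n$. A smoothed Heaviside function of the signed distance is one such choice.
\item Solve \eqref{eq:saddle} with $\theta=\theta^n$ for $(\V^n,p^n)$.
\item Transport $\Omega^n$ for a time $\tau$ with the frozen velocity $\V^n$ to obtain $\Omega^{n+1}$.
\end{enumerate}
\end{algo}

\begin{theorem}[Global well-posedness]\label{thm:flow}
Let $0<\ell\le1$, and let $\Omega_0\subset D$ be measurable with $|\Omega_0|=V_0$. There is exactly one volume-controlled flow starting from $\Omega_0$, and it is defined for all $t\ge0$. Each $X_t$ is a homeomorphism of $\overline D$, and
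\begin{equation}\label{eq:energy}
|\Omega_t|=V_0,\qquad\frac{\mathrm d}{\mathrm dt}J(\Omega_t)=-a_\ell(\V_t,\V_t)=-\cD(\chi_t).
\end{equation}
If $\Omega_0$ is open with $|\partial\Omega_0|=0$, then for each $T$ and all small $\tau,\gamma$, Algorithm~\ref{alg} is well defined for $n\tau\le T$, and
\begin{equation}\label{eq:algconv}
\max_{n\tau\le T}|\Omega^n\triangle\Omega_{n\tau}|\to0\qquad\text{as }(\tau,\gamma)\to0.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Identities.} Taking $h=1$ in \eqref{eq:weak} shows that the volume is constant. By (A1) and \eqref{eq:weak},
\[
J(\chi_{t'})-J(\chi_t)=-\int_t^{t'}Q_{\chi_r}(G_r,\bar g)\dd r,\qquad\bar g:=\int_0^1g[\chi_t+s(\chi_{t'}-\chi_t)]\dd s.
\]
As $t'\to t$, we have $\bar g\to g[\chi_t]$ in $C^1$. Since $Q_{\chi_t}(G_t,1)=0$, this proves \eqref{eq:energy}.

\emph{Uniqueness.} Consider two flows, and define $\delta$ as in Lemma~\ref{lem:stab} with $\varrho\equiv1$. Lemma~\ref{lem:kernel}(ii), scaling and (A1) give
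\begin{equation}\label{eq:gdiff}
\|K_\ell*(\chi-\chi')\|_{C^1}+\|g[\chi]-g[\chi']\|_{C^1}\le C_\ell\,\omega(\delta).
\end{equation}
By \eqref{eq:Q2}, $Q_\chi(1,g[\chi])=\int_D\chi h_\chi\dd x$ with $h_\chi=g[\chi](1-K_\ell*\chi)-\ell^2\nabla g[\chi]\cdot\nabla K_\ell*\chi$. This function is bounded and has modulus $C_\ell\omega$. Hence $|\int_D(\chi-\chi')h_\chi\dd x|\le C_\ell\omega(\delta)$ by \eqref{eq:push}, and $|h_\chi-h_{\chi'}|\le C_\ell\omega(\delta)$ by \eqref{eq:gdiff}. The denominator of $p$ is treated in the same way. Thus $\|G[\chi]-G[\chi']\|_{C^1}\le C_\ell\omega(\delta)$. In the variable $x/\ell$ the regularization length is $1$, and Lemma~\ref{lem:stab} gives $\delta(t)\le C_\ell\int_0^t\omega(\delta)\dd s$. By \eqref{eq:osgood}, $\delta=0$.

\emph{Existence and convergence.} Let $B$ be strictly larger than the bound for $|p|$ on densities whose volume is near $V_0$. Run the algorithm with $\V^n=\V[g[\theta^n]-p^n,\theta^n]$, where the multiplier $p^n$ is truncated to $[-B,B]$ and is set to zero if it is undefined. For a general measurable $\Omega_0$, take $\gamma=0$.

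The velocities are uniformly bounded and log-Lipschitz, with uniformly bounded divergence. Along a subsequence, their flows and inverse flows therefore converge uniformly on $[0,T]\times\overline D$ to some $X_t$ and $X_t^{-1}$. The Jacobians lie between two positive constants, so the volumes stay in a compact subset of $(0,|D|)$. Approximating $\chi_0$ in $L^1$ by continuous functions, we see that the transported designs converge to $\chi_t:=\chi_0\circ X_t^{-1}$ in $C([0,T];L^1(D))$.

If $\gamma>0$, the inverse flows map the $\gamma$-neighborhood of $\partial\Omega^n$ into an $o(1)$-neighborhood of $\partial\Omega_0$. Hence $\|\theta^n-\chi_{\Omega^n}\|_{L^1}\to0$ uniformly in $n$, and the last term in \eqref{eq:Q1} tends to zero. By Lemma~\ref{lem:mult}, the untruncated multipliers converge uniformly to $p(\chi_t)$, and the velocities converge uniformly. So $\chi_t$ is driven by $g[\chi_t]$ minus the truncation of $p(\chi_t)$.

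While the volume is near $V_0$, the truncation is inactive and the volume is constant. The truncation is therefore never active in the limit, nor in the algorithm for small $\tau$ and $\gamma$. This proves existence. Uniqueness gives \eqref{eq:algconv} for the whole family.
\end{proof}

\begin{remark}
The Lipschitz hypothesis on the velocity made in \cite{GZZ} is not needed here, and \eqref{eq:algconv} controls the volume drift accumulated over all $T/\tau$ updates. Note also that $\Omega_t$ is homeomorphic to $\Omega_0$ for every finite $t$. The topology can change only in the limit $t\to\infty$ or through discretization.
\end{remark}

\section{Convergence to the global optimum}\label{sec:global}

\begin{definition}\label{def:perf}
Let $\kappa>0$. A design $\Omega_0$ of volume $V_0$ is \emph{$(\kappa,\ell)$-perforated} if every ball of radius $\ell/\kappa$ centered in $\overline D$ meets each of $\Omega_0$ and $D\setminus\Omega_0$ in a set of measure at least $\kappa\ell^d$.
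\end{definition}

A regular array of equal holes whose spacing is at most a fixed multiple of $\ell$ is perforated, with $\kappa$ independent of $\ell$. Thus $O(\ell^{-d})$ holes are enough. The definition requires neither periodicity nor boundary regularity.

\subsection{The flow under a constant sensitivity}

The existence argument of Theorem~\ref{thm:flow} also produces symmetric families that start from $\chi_0$ and are driven by the constants $-1$ and $+1$. For $s\ge0$, call them $\zeta_s$ and $\zeta_{-s}$, respectively. Together they form one family $(\zeta_s)_{s\in\R}$ transported by $-\V[1,\zeta_s]$. It passes from the empty design to the full one at a rate that does not depend on $\ell$.

\begin{lemma}[Uniform saturation]\label{lem:sat}
If $\Omega_0$ is $(\kappa,\ell)$-perforated, then
\[
\int_D(1-\zeta_s)\dd x+\int_D\zeta_{-s}\dd x\le|D|\,e^{-cs}\qquad\text{for }s\ge0.
\]
\end{lemma}

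\begin{proof}
We first show that $K_\ell*\zeta_s\ge c$ for $s\ge0$. This statement is invariant under scaling, so we take $\ell=1$. Put $u=K*\zeta_s$. The velocity is $-\nabla u$, and $\zeta_s=u-\Delta u$. With $w_y=w(y-\cdot)$, differentiation of \eqref{eq:push} gives
\[
\partial_s(w*\zeta_s)(y)=-\int_{\R^d}(u-\Delta u)\dv(w_y\nabla u)\dd x=\int_{\R^d}\big(w_y|\nabla u|^2+w_y|\Delta u|^2+\Delta u\,\nabla w_y\cdot\nabla u\big)\dd x.
\]
The right-hand side is nonnegative because $|\nabla w_y|=w_y$. Hence $w*\zeta_s\ge w*\chi_0\ge\kappa_1:=c_d\kappa e^{-1/\kappa}$. Choose $r$ with $\int_{|z|>r}w\dd z\le\kappa_1/2$. Since $K\ge cw$ for $|z|\le r$, we obtain $u\ge c$.

Returning to the original variables, \eqref{eq:weak} yields
\[
\frac{\mathrm d}{\mathrm ds}\int_D(1-\zeta_s)\dd x=-Q_{\zeta_s}(1,1)=-\int_D(1-\zeta_s)\,K_\ell*\zeta_s\dd x\le-c\int_D(1-\zeta_s)\dd x.
\]
Since $\V[1,1-\zeta]=-\V[1,\zeta]$, the family $1-\zeta_{-s}$ is also driven by $-1$, and the same argument applies to it. Adding the two estimates proves the lemma.
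\end{proof}

\subsection{Objective error for perforated initial designs}

Let $\chi_t$ be the volume-controlled flow and $G_t=G[\chi_t]$. Define
\[
m(s,y):=(w_\ell*\zeta_s)(y),\qquad S_t(y):=-\int_0^tG_r(y)\dd r.
\]
The next lemma says that the local volume fraction near $y$ depends on the past essentially through the single number $S_t(y)$.

\begin{lemma}[Local volume fraction]\label{lem:memory}
For $T\ge1$, $0\le t\le T$ and $y\in D$,
\[
\big|(w_\ell*\chi_t)(y)-m(S_t(y),y)\big|\le CT^2\ell^{\exp(-CT)}.
\]
\end{lemma}

\begin{proof}
Fix $y$. The velocity $\V[G,\theta]$ is linear in $G$. Therefore the reparametrized family $t\mapsto\zeta_{S_t(y)}$ is driven by the spatially constant function $G_t(y)$, even when this number changes sign.

In the variable $z=(x-y)/\ell$, the families $\chi_t$ and $\zeta_{S_t(y)}$ have regularization length $1$. They are driven by $G_t(y+\ell z)$ and $G_t(y)$, whose $C^1$ norms are bounded uniformly in $\ell$ by Lemma~\ref{lem:mult}. By \eqref{eq:Vbound}, we may apply Lemma~\ref{lem:stab} with $\varrho(z)=CT+|z|$. Then $\eta\le C\ell$, and \eqref{eq:osgood} gives
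\[
\delta(t)\le\bar\delta:=CT\ell^{\exp(-CT)},
\]
provided that $\bar\delta\le1$. Lemma~\ref{lem:kernel}(ii), with $k=w$ and $f=1$, at the point $z=0$, bounds the difference in the statement by $CT\omega(\bar\delta)\le CT\bar\delta^{1/2}$. If $\bar\delta>1$, the last bound holds trivially. Enlarging $C$ absorbs the factor $1/2$ in the exponent.
\end{proof}

\begin{theorem}[Global optimality]\label{thm:main}
Let $\Omega_0$ be $(\kappa,\ell)$-perforated. For every $\sigma\in\cA$ and $T\ge1$,
\begin{equation}\label{eq:regret}
\frac1T\int_0^T\!\!\int_Dg[\chi_t]\,(\chi_t-\sigma)\dd x\dd t\le C\Big(\frac1T+T^2\ell^{\exp(-CT)}\Big).
\end{equation}
If (A2) holds and $\ell\le1/16$, then for all $t>0$,
\begin{equation}\label{eq:main}
0\le J(\Omega_t)-J_*\le C\Big(\frac1t+\frac1{\log\log(1/\ell)}\Big).
\end{equation}
The constant $C$ depends on $\Omega_0$ only through $\kappa$, and it does not depend on $\ell$.
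\end{theorem}

\begin{proof}
Since $\chi_t$ and $\sigma$ have the same volume, we may replace $g[\chi_t]$ by $G_t$. Moreover,
\[
\Big|\int_DG_t(\chi_t-w_\ell*\chi_t)\dd x\Big|=\Big|\int_D\chi_t(G_t-w_\ell*G_t)\dd x\Big|\le C\ell.
\]
By Lemma~\ref{lem:memory}, we may then replace $\chi_t(y)$ by $m(S_t(y),y)$ in the factor $\chi_t-\sigma$, at the cost of the second term in \eqref{eq:regret}. For fixed $y$, the remaining integrand is an exact time derivative:
\begin{align}
\int_0^TG_t(y)\big(m(S_t(y),y)-\sigma(y)\big)\dd t&=\int_0^{S_T(y)}\big(\sigma(y)-m(s,y)\big)\dd s\notag\\
&\le\int_0^\infty\big(1-m(s,y)+m(-s,y)\big)\dd s.\label{eq:exact}
\end{align}
The inequality uses only $0\le\sigma\le1$ and $0\le m\le1$. Convolution with $w_\ell$ preserves integrals over $D$. By Lemma~\ref{lem:sat}, the integral of \eqref{eq:exact} over $y\in D$ is therefore at most $|D|/c$. This proves \eqref{eq:regret}.

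Now take $\sigma=\theta_*$. By (A2) and the monotonicity in \eqref{eq:energy}, $J(\Omega_T)-J_*$ is at most $\Lambda$ times the right-hand side of \eqref{eq:regret}. With the constant of \eqref{eq:regret}, set $T_\ell=(2C)^{-1}\log\log(1/\ell)$. For $1\le T\le T_\ell$,
\[
T^2\ell^{\exp(-CT)}\le T_\ell^2\exp\big(-\sqrt{\log(1/\ell)}\big)\le C/T_\ell.
\]
Choosing $T=\min\{t,T_\ell\}$ and using monotonicity again gives \eqref{eq:main}. If $\min\{t,T_\ell\}<1$, then \eqref{eq:main} follows from $J-J_*\le L|D|$.
\end{proof}

\begin{corollary}[The algorithm]
Assume (A2). For every $\kappa>0$ and $\varepsilon\in(0,1)$ there are $\ell_0>0$ and $T\le C/\varepsilon$ with the following property. Let $\ell\le\ell_0$, and let $\Omega_0$ be open and $(\kappa,\ell)$-perforated with $|\partial\Omega_0|=0$. Then, for all sufficiently small $\tau$ and $\gamma$, Algorithm~\ref{alg} with $N=\lfloor T/\tau\rfloor$ satisfies
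\[
J(\Omega^N)\le J_*+\varepsilon,\qquad\max_{n\le N}\big||\Omega^n|-V_0\big|\le\varepsilon.
\]
\end{corollary}

\begin{proof}
Combine \eqref{eq:main} with \eqref{eq:algconv}, and note that $J$ is Lipschitz continuous in $L^1$ by (A1).
\end{proof}

\begin{remark}
Estimate \eqref{eq:regret} needs no convexity. It is a time-averaged form of the optimality condition \eqref{eq:KKT}, which concerns the insertion and removal of material anywhere in $D$. In particular, it applies to (P3) with any interpolation $\alpha$.
\end{remark}

\subsection{The limit of fine perforations}

The double logarithm in \eqref{eq:main} comes from Osgood's lemma. When the holes are much finer than $\ell$, the function $m$ can be computed and the error is a power of $\ell$.

\begin{theorem}[Homogenized flow]\label{thm:hom}
Fix $\ell\in(0,1]$. Let $\chi^j_0\in\cA$ be characteristic functions that converge weak-$*$ to the constant $\theta_0=V_0/|D|$. Along a subsequence, the flows $\chi^j_t$ converge weak-$*$, for each $t$, to densities $\theta_t\in\cA$ that solve
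\begin{equation}\label{eq:logistic}
\partial_t\theta+\V[G[\theta],\theta]\cdot\nabla\theta=-\theta(1-\theta)\,G[\theta]
\end{equation}
along characteristics. If (A2) holds, the whole sequence satisfies
\begin{equation}\label{eq:hom}
\limsup_{j\to\infty}J(\chi^j_t)\le J_*+C\big(t^{-1}+\ell^{1/3}\big)\qquad\text{for all }t>0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:weak}, the maps $t\mapsto\chi^j_t$ are equicontinuous in the weak-$*$ topology. A subsequence converges to some $\theta_t$, locally uniformly in time. By Lemma~\ref{lem:mult}, $G^j$, $\V^j$ and $F^j$ converge uniformly on bounded time intervals to the corresponding quantities at $\theta_t$. Hence so do $X^j$, $\lambda^j$ and $\Gamma^j$.

Both formulas in \eqref{eq:push} pass to the limit, with $\theta_t$ and $\theta_0$ in place of $\chi_t$ and $\chi_0$. Their sum shows that the Jacobian of $X_t$ is $e^{\lambda_t}(\theta_0+(1-\theta_0)e^{\Gamma_t})$. The first formula then gives
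\[
\theta_t(X_t)=m_0(-\Gamma_t),\qquad m_0(s):=\frac{\theta_0e^s}{\theta_0e^s+1-\theta_0}.
\]
As $m_0'=m_0(1-m_0)$, this is \eqref{eq:logistic}.

Let $S_t=-\int_0^tG[\theta_r]\dd r$. By \eqref{eq:Vbound}, $|X_t-X_r|\le C\ell|t-r|$. Hence $|\Gamma_t+S_t(X_t)|\le C\ell t^2$, and $|\theta_t-m_0(S_t)|\le C\ell t^2$. Using \eqref{eq:exact} with $m_0$ in place of $m$, we get
\[
\int_0^T\!\!\int_Dg[\theta_t](\theta_t-\theta_*)\dd x\dd t\le C+C\ell T^3.
\]
The function $J(\theta_t)=\lim_jJ(\chi^j_t)$ is nonincreasing, so (A2) gives $J(\theta_T)-J_*\le C(T^{-1}+\ell T^2)$. Take $T=\min\{t,\ell^{-1/3}\}$. Since the argument applies to every subsequence, \eqref{eq:hom} follows.
\end{proof}

\begin{remark}
Without its transport term, whose velocity is $O(\ell)$, equation \eqref{eq:logistic} has the form of the SiMPL method \cite{KKLS} in continuous time. The reaction term arises although each $\chi^j_t$ is only transported.
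\end{remark}

\subsection{Convergence of the designs}

We now remove the residual error in \eqref{eq:main}. Call $\theta\in\cA$ \emph{stationary with multiplier $q$} if, for $G=g[\theta]-q$,
\begin{equation}\label{eq:stat}
\nabla(G\theta)=\theta\nabla G\ \text{ in the sense of distributions on }\R^d,\qquad\theta(1-\theta)G=0.
\end{equation}
This notion does not involve $\ell$. Testing with $\bm Z/G$, where $\bm Z$ is smooth and compactly supported in $\{G\ne0\}$, shows that $\theta$ is identically $0$ or identically $1$ on each component of $\{G\ne0\}$. In particular, $|q|\le L$.

\begin{lemma}[Limit points]\label{lem:limit}
Every weak-$*$ limit point $\theta$ of a volume-controlled flow as $t\to\infty$ is stationary with multiplier $p(\theta)$.
\end{lemma}

\begin{proof}
The function $\cD$ is continuous on the compact set $\cA$, and $t\mapsto\chi_t$ is uniformly weak-$*$ continuous by \eqref{eq:weak}. So $\cD(\chi_t)$ is uniformly continuous. It is integrable by \eqref{eq:energy}, and hence tends to zero. Thus $\cD(\theta)=0$, and \eqref{eq:stat} follows from \eqref{eq:Q1} and \eqref{eq:flux}.
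\end{proof}

\begin{lemma}[Isolation of the optimal value]\label{lem:gap}
Assume (A2) and (A3). Then $\theta_*$ is the only minimizer of $J$ on $\cA$, and $p_*$ is its only multiplier. There is $\delta_0>0$ such that $\theta_*$ is the only stationary density with $J\le J_*+\delta_0$.
\end{lemma}

\begin{proof}
Let $\theta\in\cA$ differ from $\theta_*$, and put $j(s)=J(\theta_*+s(\theta-\theta_*))-J_*$. By (A2), $sj'(s)\ge j(s)/\Lambda\ge0$. By \eqref{eq:KKT} and (A3), $j'(0)=\int_D|G_*||\theta-\theta_*|\dd x>0$. Hence $j(1)>0$. Next, $G_*$ has a zero, and $\theta_*$ is not constant in any neighborhood of it. If $q$ is a multiplier for $\theta_*$, then $g[\theta_*]=q$ at this point, so $q=p_*$.

Let $\theta_n$ be stationary with multipliers $q_n$, and let $J(\theta_n)\to J_*$. It suffices to show that $\theta_n=\theta_*$ for large $n$. By uniqueness of the minimizer, $\theta_n\to\theta_*$ weak-$*$. The convergence is strong in $L^1$ because $\theta_*$ is a characteristic function. Passing to the limit in \eqref{eq:stat} shows that $q_n\to p_*$. So $G_n:=g[\theta_n]-q_n\to G_*$ in $C^1$.

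By (A3), there is $r>0$ such that $|\nabla G_n|\ge r$ on $\{|G_n|\le r\}$ for large $n$. Following an ascending gradient line of $|G_n|$, we find that every component of $\{G_n\ne0\}$ contains a point where $|G_n|\ge r$. It therefore contains a ball of fixed radius on which $|G_n|\ge r/2$. For large $n$, $G_*$ has the same sign as $G_n$ on this ball.

On each component, $\theta_n$ is identically $0$ or $1$. Once $\|\theta_n-\theta_*\|_{L^1}$ is small enough, this constant must be the value of $\theta_*$ on the ball, for all components at once. Hence $\theta_n=\mathbf 1_{\{G_n<0\}}$. Now (A2) gives $J(\theta_n)-J_*\le\Lambda\int_DG_n(\theta_n-\theta_*)\dd x\le0$, so $\theta_n=\theta_*$.
\end{proof}

\begin{theorem}[Convergence to the optimal shape]\label{thm:exact}
Assume (A2) and (A3). For every $\kappa>0$ there is $\ell_0>0$ such that, for every $\ell\le\ell_0$ and every $(\kappa,\ell)$-perforated initial design,
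\[
|\Omega_t\triangle\Omega_*|\to0\quad\text{and}\quad J(\Omega_t)-J_*=O(t^{-2})\qquad\text{as }t\to\infty.
\]
If $J$ is convex, then $|\Omega_t\triangle\Omega_*|=O(t^{-1})$. The implied constants may depend on $J$, $\ell$ and $\Omega_0$.
\end{theorem}

\begin{proof}
By \eqref{eq:main}, we can choose $\ell_0$ so that $\lim_tJ(\Omega_t)\le J_*+\delta_0$. By Lemmas~\ref{lem:limit} and~\ref{lem:gap}, the only limit point is $\theta_*$, and $p(\theta_*)=p_*$. Hence $\chi_t\to\theta_*$ in $L^1$, and $G_t\to G_*$ in $C^1$.

For the rate, we allow constants to depend on $J$ and $\ell$. Write $\cD=\cD(\chi_t)$ and
\[
\mu(h):=\big|\{x\in D:|G_t(x)|>h,\ \chi_t(x)\ne\mathbf 1_{\{G_t<0\}}(x)\}\big|.
\]
We claim that, for large $t$,
\begin{equation}\label{eq:mu}
\mu(h)\le C\cD h^{-2}\qquad\text{for all }h>0.
\end{equation}
Since $\mu$ is nonincreasing and $G_t$ is bounded, it suffices to treat $h$ below a fixed small number.

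Cover $\overline D$ by finitely many small open cubes $P$ of two kinds. On the closure of a cube of the first kind, $G_*\ne0$. A cube of the second kind is centered at a zero $x_0$ of $G_*$ and has an edge parallel to $\nabla G_*(x_0)$. It is so small that $\nabla G_*$ is nearly constant on it. For large $t$ and small $h$, every nonempty set $O=P\cap\{\pm G_t>h\}$ is either $P$ or the part of $P$ on one side of a nearly flat graph close to its midplane. So $O$ is star-shaped with respect to a ball of fixed radius. Moreover, $\|\bm Z/G_t\|_{L^2}\le C\|\nabla\bm Z\|_{L^2}$ for $\bm Z\in C_c^\infty(O)^d$. This is Poincar\'e's inequality for cubes of the first kind, and Hardy's inequality on lines parallel to $\nabla G_*(x_0)$ for those of the second.

Testing the first equation in \eqref{eq:flux} with $\bm Z/G_t$ now gives
\[
\Big|\int_O\chi_t\dv\bm Z\dd x\Big|\le C\sqrt\cD\,\|\bm Z/G_t\|_{H^1}\le C\sqrt\cD\,h^{-1}\|\nabla\bm Z\|_{L^2}.
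\]
By Bogovskii's theorem \cite[Lemma~III.3.1]{Galdi}, every $f\in L^2(O)$ of mean zero is the divergence of some $\bm Z\in H^1_0(O)^d$ with $\|\nabla\bm Z\|_{L^2}\le C\|f\|_{L^2}$. The constant depends only on $d$ and the ratio of the diameter of $O$ to the radius of the ball. Take $f=\chi_t-b$, where $b$ is the mean of $\chi_t$ on $O$. This gives $|O|\,b(1-b)\le C\cD h^{-2}$.

The function $\mathbf 1_{\{G_t<0\}}$ is constant on $O$. Both it and $\chi_t$ converge to $\theta_*$ in $L^1$, so for large $t$ they differ on at most half of $O$. The set where they differ thus has measure at most $2|O|\,b(1-b)$. Summing over the sets $O$ proves \eqref{eq:mu}.

By (A3), $|D\cap\{|G_t|\le h\}|\le Ch$ for large $t$. Taking $h=\cD^{1/3}$ here and in \eqref{eq:mu} gives $\mu(0)\le C\cD^{1/3}$. For $E(t):=J(\Omega_t)-J_*$, assumption (A2) now yields
\[
E\le\Lambda\int_DG_t\big(\chi_t-\mathbf 1_{\{G_t<0\}}\big)\dd x=\Lambda\int_0^\infty\mu(h)\dd h\le C\int_0^\infty\min\{\cD^{1/3},\cD h^{-2}\}\dd h\le C\cD^{2/3}.
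\]
By \eqref{eq:energy}, $E'\le-cE^{3/2}$ for large $t$, so $E=O(t^{-2})$. If $J$ is convex, then
\[
E\ge\int_D|G_*||\chi_t-\theta_*|\dd x\ge c\,|\Omega_t\triangle\Omega_*|^2,
\]
where the last step uses $|D\cap\{|G_*|\le h\}|\le Ch$. This gives the final assertion.
\end{proof}

\begin{remark}
Perforation is used in this proof only to reach the level $J_*+\delta_0$. By \eqref{eq:hom}, the same conclusions hold whenever $C\ell^{1/3}<\delta_0$ and the initial design is a sufficiently fine uniform mixture.
\end{remark}

\section{Analytical examples}\label{sec:ex}

The first example shows that the limit in Theorem~\ref{thm:exact} can have any topology. The second shows that Theorem~\ref{thm:main} depends on the regularization of the velocity, and not only on the number of holes.

\subsection{Optimal shapes of arbitrary topology}

\begin{example}
Let $\Omega_*\Subset D$ be any nonempty smooth open set, with any number of components, holes or handles. Choose a smooth function $G_*$ that is constant near $\partial D$, has $0$ as a regular value, and is negative exactly on $\Omega_*$. In (P4), take $V_0=|\Omega_*|$ and $u_d=K*\chi_{\Omega_*}-(1-\Delta)G_*$. Then $g[\chi_{\Omega_*}]=G_*$. By convexity, $\Omega_*$ is optimal, and (A1)--(A3) hold. For small $\ell$, the flow started from a regular array of holes therefore converges to $\Omega_*$, although $\Omega_t$ is homeomorphic to the initial design at every finite time.
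\end{example}

\subsection{Failure of the unregularized flow}

The classical projected gradient flow \cite{OS} moves $\partial\Omega\cap D$ with normal velocity $-(g-p)$, where $p$ is the mean of $g$ on this interface. Let $D=(0,1)^d$, and suppose that the data and the design depend only on the first coordinate $x$. The flow is then a system of ordinary differential equations for the positions of the interfaces. Interfaces are removed when they meet each other or reach $\partial D$. The volume is conserved, and $J$ is nonincreasing.

\begin{example}\label{ex:HJ}
Let $V_0=1/2$ and $\Omega_0=\{\cos2\pi nx<0\}$. There are a convex objective satisfying (A1) and a number $c_*>0$ such that, for all large $n$, the unregularized flow has $J(\Omega_t)\ge J_*+c_*$ for all $t$. For the volume-controlled flow with $\ell=1/n$, in contrast, Theorem~\ref{thm:main} gives $\lim_tJ(\Omega_t)\to J_*$ as $n\to\infty$.
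\end{example}

\begin{proof}
Let $M=10^4$ and $\eta=M^{-2}$. Choose smooth functions $a,b:[0,1]\to[0,1]$ such that $a=1$ on $[0,3\eta]$, $a=0$ on $[4\eta,1]$, $b$ is supported in $[\eta,3\eta]$, and $b(2\eta)=1$. Let $v$ be smooth, odd about $1/2$ and supported in $[1/8,7/8]$, with $|v|\le1$ and $\int_0^1|v|\dd x=1/2$. Define
\[
s(\theta)=\frac98+\int_D(Ma+v)\theta\dd x,\qquad J(\theta)=\frac12s(\theta)^2+M\int_D(3b-a)\theta\dd x.
\]
Then $J$ is convex and satisfies (A1), with $g=M(s-1)a+3Mb+sv$ and $7/8\le s\le3/2$.

\emph{The minimizers fill $(0,\eta)$.} Each of the sets $\{g\le0\}$ and $\{g\ge0\}$ has measure at least $5/8-4\eta>1/2$. So every minimizer has $p_*=0$ in \eqref{eq:KKT}. It follows that $\int_Dv\theta_*\dd x=-1/4$ and $s\le7/8+4/M<1$. Hence $g<0$ and $\theta_*=1$ on $(0,\eta)$. By compactness, there is $c_*>0$ such that $J(\theta)\ge J_*+c_*$ for all $\theta\in\cA$ that vanish on $(0,\eta)$.

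\emph{The flow empties $[0,2\eta]$.} Initially there are $2n$ interfaces with spacing $1/(2n)$. We have $|g|\le4M$ everywhere and $|g|\le3/2$ on $[4\eta,1]$. Up to the time $t_1=10/(Mn)$, no interface moves by more than $80/n$. For large $n$, at most $10n\eta$ interfaces visit $[0,4\eta]$ during this time. As long as $n$ interfaces remain, $|p|\le3/2+40M\eta\le2$. The interfaces starting to the right of $5\eta$ then move by at most $40/(Mn)$, so none of those starting in $[1/4,1]$ is removed. There are more than $n$ of these, and so the bounds hold throughout $[0,t_1]$.

Since $\int_{\Omega_0}v\dd x\to0$, we get $s\ge9/8-80/M-o(1)\ge11/10$ on $[0,t_1]$. Thus $g-p\ge M/20$ on $[0,3\eta]$. Every material layer starting in $[0,5\eta/2]$ disappears by the time $5/(Mn)$, and all other layers stay to the right of $2\eta$ until $t_1$.

\emph{The material cannot return.} For every value of $s$, the function $g$ is maximal at $2\eta$, so $p\le g(2\eta)$. After $t_1$, the leftmost interface $\xi$ satisfies $\xi'=g(\xi)-p\ge-L|\xi-2\eta|$, and removals only increase $\xi$. Hence $\xi>2\eta$ for all $t\ge t_1$. This gives $J(\Omega_t)\ge J_*+c_*$ for $t\ge t_1$, and for earlier times by monotonicity.
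\end{proof}

\section{Conclusion}\label{sec:concl}

With an $H^1$-regularized velocity, the volume-controlled level-set method defines a unique global flow that conserves volume and never closes a hole. On a perforated design, this flow behaves like mirror descent for the local volume fraction. For convex objectives it approaches the global infimum, and it converges to the optimal shape itself when that shape has a nondegenerate boundary and the regularization length is small. The unregularized flow can fail from the same initial designs.

The optimality results require small $\ell$, and we do not claim them for the value $\ell=1$ used in \cite{GZZ}. The threshold obtained from \eqref{eq:main} is too small to serve as a practical rule. Assumption (A1) excludes two-phase elasticity without a filter, where the sensitivity depends on the microstructure. Spatial discretization is not treated. On a fixed mesh, very small holes are lost, and it would be useful to know how much resolution preserves the mechanism found here.

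\appendix
\section{Verification of the assumptions}

\begin{proof}[Proof of Lemma~\ref{lem:models}]
For (P1)--(P3), write $J(\theta)=j(k_f*\theta)$. The filtered densities form a compact convex subset of $C(\overline D)$. The state, or the simple eigenpair, depends smoothly on $\rho$ near each point of this set. The derivative $j'(\rho)$ is a pointwise expression that is quadratic in the state and its gradient. It is therefore bounded and Lipschitz continuous from this set into $L^1(D)$. We have $g[\theta]=k_f*j'(k_f*\theta)$ and
\[
\|k_f*f\|_{C^2}\le C\|f\|_{L^1(D)},\qquad k_f*(\theta-\theta')=\big((1-\Delta)k_f\big)*K*(\theta-\theta').
\]
These facts give (A1).

The compliance in (P1) is a supremum of affine functions of $\theta$, so it is convex. In (P3), if $1/\alpha$ is concave, then $\alpha(\rho)|\bm u|^2$ is jointly convex in $(\rho,\bm u)$. Its partial minimization makes $J$ convex.

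For (P2), assumption (A2) is a quantitative form of the known pseudoconvexity of extreme generalized eigenvalues \cite{NTTK}. Let $\mathsf a_\theta$ and $\mathsf m_\theta$ be the quadratic stiffness and mass forms, which are affine in $\theta$. Let $\bm u$ be the first eigenfunction at $\theta$, with $\mathsf m_\theta(\bm u)=1$. Since $\mathsf m_{\theta_*}\ge\eta_2\mathsf m_\theta$, the derivative formula for a simple eigenvalue and the Rayleigh principle give
\[
\int_Dg[\theta](\theta-\theta_*)\dd x=\mathsf a_{\theta_*}(\bm u)-\lambda_1(\theta)\mathsf m_{\theta_*}(\bm u)\ge\big(\lambda_1(\theta_*)-\lambda_1(\theta)\big)\mathsf m_{\theta_*}(\bm u)\ge\eta_2\big(J(\theta)-J_*\big).
\]

In (P4), $J$ is convex and $g[\theta]=K*(K*\theta-u_d)$. Assumption (A1) follows from Lemma~\ref{lem:kernel}(i).

In (P5), $J$ is again a supremum of affine functions, and $g=-\beta u^2$. The maximum principle gives $|u|\le\|f\|_{L^\infty}$. Thus $u=K*(f-\beta\theta u)$ has a bounded Laplacian and a bounded gradient with modulus $C\omega$. Let $u'$ be the state for $\theta'$, and put $\psi=K*(\theta-\theta')$. Then
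\[
(\theta-\theta')u=(1-\Delta)(u\psi)+2\nabla u\cdot\nabla\psi+\psi\Delta u,
\]
so $v_0:=-\beta K*((\theta-\theta')u)$ satisfies $\|v_0\|_{C^1}\le C\|\psi\|_{C^1}$. The remainder $v_1=u-u'-v_0$ solves $(1-\Delta+\beta\theta')v_1=-\beta\theta'v_0$. The maximum principle and Lemma~\ref{lem:kernel}(i) give $\|v_1\|_{C^1}\le C\|v_0\|_{L^\infty}$. Hence $\|u-u'\|_{C^1}\le C\|\psi\|_{C^1}$, which proves (A1).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ADJ} G. Allaire, C. Dapogny, F. Jouve, Shape and topology optimization, \emph{Handbook of Numerical Analysis} 22 (2021), 1--132.
\bibitem{OS} S. Osher, F. Santosa, Level set methods for optimization problems involving geometry and constraints I, \emph{J. Comput. Phys.} 171 (2001), 272--288.
\bibitem{AJT} G. Allaire, F. Jouve, A.-M. Toader, Structural optimization using sensitivity analysis and a level-set method, \emph{J. Comput. Phys.} 194 (2004), 363--393.
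\bibitem{WWG} M. Y. Wang, X. Wang, D. Guo, A level set method for structural topology optimization, \emph{Comput. Methods Appl. Mech. Engrg.} 192 (2003), 227--246.
\bibitem{AGJT} G. Allaire, F. de Gournay, F. Jouve, A.-M. Toader, Structural optimization using topological and shape sensitivity via a level set method, \emph{Control Cybernet.} 34 (2005), 59--80.
\bibitem{BHR} M. Burger, B. Hackl, W. Ring, Incorporating topological derivatives into level set methods, \emph{J. Comput. Phys.} 194 (2004), 344--362.
\bibitem{AA} S. Amstutz, H. Andr\"a, A new algorithm for topology optimization using a level-set method, \emph{J. Comput. Phys.} 216 (2006), 573--588.
\bibitem{Jezek} O. Je\v zek, J. Kopa\v cka, M. Isoz, D. Gabriel, Sequential topology optimization: SIMP initialization for level-set boundary refinement, arXiv:2605.04735.
\bibitem{Burger} M. Burger, A framework for the construction of level set methods for shape optimization and reconstruction, \emph{Interfaces Free Bound.} 5 (2003), 301--329.
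\bibitem{deG} F. de Gournay, Velocity extension for the level-set method and multiple eigenvalues in shape optimization, \emph{SIAM J. Control Optim.} 45 (2006), 343--367.
\bibitem{FAD} F. Feppon, G. Allaire, C. Dapogny, Null space gradient flows for constrained optimization with applications to shape optimization, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020), 90.
\bibitem{GZZ} W. Gong, Z. Zhang, S. Zhu, A volume-controlled level-set method for topology optimization, arXiv:2610.12922.
\bibitem{GMZ} W. Gong, C. Ma, Z. Zhang, An unfitted finite element method for PDE-constrained shape optimization via shape gradient flow, arXiv:2604.08917.
\bibitem{DHH} K. Deckelnick, P. J. Herbert, M. Hinze, Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space, arXiv:2603.02812.
\bibitem{CMP} A. Chambolle, I. Mazari-Fouquer, Y. Privat, Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems, \emph{Math. Ann.} 392 (2025), 4181--4219.
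\bibitem{FM} L. Ferreri, I. Mazari-Fouquer, Convergence of the thresholding scheme for energy minimisation, arXiv:2612.21713.
\bibitem{KKLS} B. Keith, D. Kim, B. S. Lazarov, T. M. Surowiec, Analysis of the SiMPL method for density-based topology optimization, arXiv:2409.19341.
\bibitem{Schulz} V. H. Schulz, A Riemannian view on topology optimization, arXiv:2612.29106.
\bibitem{Lions} P.-L. Lions, \emph{Mathematical Topics in Fluid Mechanics, Vol.~2: Compressible Models}, Oxford University Press, 1998.
\bibitem{Serre} D. Serre, Variations de grande amplitude pour la densit\'e d'un fluide visqueux compressible, \emph{Phys. D} 48 (1991), 113--128.
\bibitem{MP} C. Marchioro, M. Pulvirenti, \emph{Mathematical Theory of Incompressible Nonviscous Fluids}, Springer, 1994.
\bibitem{KM} J. Kwon, P. Mertikopoulos, A continuous-time approach to online optimization, \emph{J. Dyn. Games} 4 (2017), 125--148.
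\bibitem{KLMP} B. Khesin, J. Lenells, G. Misio\l ek, S. C. Preston, Geometry of diffeomorphism groups, complete integrability and geometric statistics, \emph{Geom. Funct. Anal.} 23 (2013), 334--366.
\bibitem{CB} L. Chizat, F. Bach, On the global convergence of gradient descent for over-parameterized models using optimal transport, \emph{Adv. Neural Inf. Process. Syst.} 31 (2018).
\bibitem{Chizat} L. Chizat, Sparse optimization on measures with over-parameterized gradient descent, \emph{Math. Program.} 194 (2022), 487--532.
\bibitem{Bourdin} B. Bourdin, Filters in topology optimization, \emph{Internat. J. Numer. Methods Engrg.} 50 (2001), 2143--2158.
\bibitem{BP} T. Borrvall, J. Petersson, Topology optimization of fluids in Stokes flow, \emph{Internat. J. Numer. Methods Fluids} 41 (2003), 77--107.
\bibitem{Galdi} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.
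\bibitem{NTTK} A. Nishioka, M. Toyoda, M. Tanaka, Y. Kanno, On a minimization problem of the maximum generalized eigenvalue: properties and algorithms, \emph{Comput. Optim. Appl.} 90 (2025).
\end{thebibliography}

\end{document}
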